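\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\K}{\mathsf K}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\oo}{\mathsf o}

\begin{document}
\begin{center}
{\Large\bf Underdamped Anchored Langevin Monte Carlo\\ without a Small-Mismatch Condition}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Underdamped anchored Langevin Monte Carlo (UALMC), introduced by Feng, Nguyen and Zhu, samples a non-differentiable density $e^{-U}$ on $\R^d$ using gradients of a smooth, strongly convex reference potential $U_0$. Its known $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ guarantee in the 2-Wasserstein distance requires large friction and a mismatch $U-U_0$ with Lipschitz constant $\mathcal O(d^{-1/2})$. In high dimension this excludes every kink of fixed size, however $U_0$ is chosen. We remove both requirements. For any bounded Lipschitz mismatch, any friction and any initial law with a finite second moment, the last iterate of the same algorithm is $\varepsilon$-accurate after $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ steps. The constants are polynomial in the Lipschitz constant of the mismatch, and the order of the bias is sharp. We also prove that the underlying diffusion converges at a rate independent of the dimension and of that Lipschitz constant.
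\end{abstract}

\section{Introduction}

Drawing samples from a density proportional to $e^{-U(x)}$ on $\R^d$ is a basic task in Bayesian statistics and machine learning. \textit{Langevin algorithms} do this by discretizing a diffusion driven by $\nabla U$. If $U$ is smooth and strongly convex, \textit{kinetic Langevin Monte Carlo} (KLMC) reaches accuracy $\varepsilon$ in the 2-Wasserstein distance within $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ steps \cite{Cheng,DRD}. The same order has recently been proved for the overdamped Euler scheme \cite{PW}, and a midpoint scheme achieves $\widetilde{\mathcal O}(d^{1/4}/\varepsilon^{1/2})$ \cite{CCLZ}.

Sparsity-inducing priors lead to non-differentiable potentials. These have been treated by Moreau envelopes \cite{DMP}, subgradients \cite{DMM} and Gaussian smoothing \cite{CDJB}. The \textit{anchored} method of \cite{GNZZ} follows the gradient of a smooth potential $U_0$ and compensates with the state-dependent speed
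\[
a(x):=e^{U(x)-U_0(x)};
\]
see \cite{Tu,Ali} for reflected and non-reversible variants. Feng, Nguyen and Zhu \cite{FNZ} added momentum and obtained the \textit{underdamped anchored Langevin dynamics} (UALD):
\begin{equation}\label{eq:uald}
dX_t=a(X_t)V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-a(X_t)\nabla U_0(X_t)\,dt+\sqrt{2\gamma}\,dB_t.
\end{equation}
It preserves $\pi(x,v)\propto e^{-U(x)-|v|^2/2}$ \cite[Theorem 1]{FNZ}. Their \textit{underdamped anchored Langevin Monte Carlo} (UALMC) algorithm with stepsize $\eta$ is the chain $z_k=(x_k,v_k):=(X_{k\eta},V_{k\eta})$ obtained by solving exactly, on each interval $[k\eta,(k+1)\eta]$,
\begin{equation}\label{eq:scheme}
dX_t=a(x_k)V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-a(x_k)\nabla U_0(x_k)\,dt+\sqrt{2\gamma}\,dB_t.
\end{equation}

The main results of \cite{FNZ} are exponential convergence of \eqref{eq:uald} (Theorem 6), and a bias $\mathcal O(\sqrt d\,\eta)$ and complexity $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ for \eqref{eq:scheme} (Theorem 16, Corollary 25). We know of no other non-asymptotic analysis of UALMC. These results assume $\gamma>\sqrt L$, where $L$ is the smoothness constant of $U_0$, together with a smallness condition on
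\[
\omega_0:=\|U-U_0\|_\infty,\qquad \omega_1:=\mathrm{Lip}(U-U_0).
\]
For the algorithm, that condition forces $\omega_1<1/(2\sqrt d)$. However, $\omega_1$ is at least half of any jump in a directional derivative of $U$, whatever smooth $U_0$ is used. For example, a Lasso penalty $\lambda\|x\|_1$ is covered only if $\lambda<1/(2d)$ (Appendix~\ref{sec:nonsmooth}).

The restriction comes from synchronous coupling. Two nearby particles have different speeds, and the difference multiplies a velocity of norm about $\sqrt d$. This raises the question of whether UALMC keeps its $\sqrt d$ complexity once the mismatch is of order one. We show that it does.

Our proofs use hypocoercivity in place of coupling. For constant speed, the $H^1$ method is due to Villani \cite{Villani} and the $L^2$ method to Dolbeault, Mouhot and Schmeiser \cite{DMS}; sharp $L^2$ rates appear in \cite{CLW,FLL}. Lu \cite{Lu} proved sharp entropy decay by pairing the velocity with a Brenier displacement, and we borrow this idea. Li and Lu \cite{LL} extended it to controlled dynamics to obtain hypercontractivity. Discrete-time versions of the functionals of Villani and Lu were developed in \cite{CDMS} and \cite{BR}, respectively, for splitting schemes with constant speed and smoother potentials. A random time change turns \eqref{eq:uald} into a kinetic Langevin diffusion with position-dependent friction. Such diffusions are known to be geometrically ergodic (see \cite[Theorem 1]{LW}), but that result does not track the dimension.

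Our contributions are the following.
\begin{itemize}
\item For arbitrary finite $\omega_0,\omega_1$ and every $\gamma>0$, we bound the error of UALMC by $\mathcal O(\sqrt d\,\eta)$ after a logarithmic amount of simulated time (Theorem~\ref{thm:disc}). The complexity is therefore $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ (Corollary~\ref{cor:iteration}). The initial law needs only a second moment, and $U$ need not be convex.
\item For UALD we obtain an explicit $L^2$ rate that does not involve $d$, $L$ or $\omega_1$ (Theorem~\ref{thm:L2}). We also obtain a Wasserstein bound from a cold start that does not involve $\omega_1$ (Theorem~\ref{thm:cont}).
\item The analysis has three new components. The first is a change of variables in the frozen speed (Lemma~\ref{lem:weight}). The second is a dimension-free gradient decay for the UALMC kernel, in which an integration by parts removes the factor $\sqrt d$ that obstructs coupling (Proposition~\ref{prop:gradient}). The third is an entropy argument showing that the chain generates its own warm start (Proposition~\ref{prop:warm}).
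\end{itemize}

\subsection*{Notations}
\begin{itemize}
\item We write $z=(x,v)$, $Z_t=(X_t,V_t)$, $M=\mathcal N(0,I_d)$, $\pi_0\propto e^{-U_0(x)-|v|^2/2}$ and $a_\pm=e^{\pm\omega_0}$. Thus $\pi\propto a^{-1}\pi_0$ and $a_-\le a\le a_+$.
\item $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the norm of $L^2(\pi_0)$. The 2-Wasserstein distance is $\W$, and the relative entropy is $\KL$.
\item For a random pair $(Y,V)$, put $\K(V|Y):=\E\,\KL(\Law(V|Y)\|M)$. If $(X,V)\sim\rho$, we also write $\K(\rho)=\K(V|X)$. This is convex in $\rho$.
\item $T:=v\cdot\nabla_x-\nabla U_0\cdot\nabla_v$ is antisymmetric in $L^2(\pi_0)$. The UALD has generator $\mathcal A=aT+\gamma(\Delta_v-v\cdot\nabla_v)$ and semigroup $P_t$.
\end{itemize}

\section{Main Results}

Section~\ref{sec:continuous} treats the diffusion and Section~\ref{sec:discrete} the algorithm. Our only hypothesis is the basic one of \cite[Assumption 3]{FNZ}.

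\begin{assumption}\label{ass:main}
(A) $\omega_0$ and $\omega_1$ are finite. (B) $U_0$ is $m$-strongly convex and $L$-smooth.
\end{assumption}

We place the minimizer of $U_0$ at the origin. Adding the same constant to $U$ and $U_0$, we take $U_0(0)=0$. The positive constants $C$ and $c$ may change from line to line. Both $C$ and $1/c$ are always bounded by a universal power of
\begin{equation}\label{eq:P}
2+L+m^{-1}+\gamma+\gamma^{-1}+e^{\omega_0}+\omega_1.
\end{equation}
In particular they do not otherwise depend on $d$. In Section~\ref{sec:continuous} they do not depend on $\omega_1$ either.

In the proofs we assume that $a$ and $\nabla U_0$ are smooth with bounded derivatives. This loses nothing. Mollifying $U_0$ and $U-U_0$ preserves the bounds $m,L,\omega_0,\omega_1$, the processes converge almost surely at each fixed time, and all our estimates pass to the limit.

We use the following standard facts; see \cite{BGL,Topics}. The entropy inequality and its conditional form read
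\begin{equation}\label{eq:DV}
\mu(\phi)\le\KL(\mu\|\nu)+\log\nu(e^\phi),\qquad
\E\phi(Y,V)\le\K(V|Y)+\E\log\int e^{\phi(Y,\cdot)}dM.
\end{equation}
If $h$ is the conditional density of $V$ given $Y$ with respect to $M$, then $\phi=\log(1+h)$ satisfies
\begin{equation}\label{eq:dual}
\phi\ge0,\qquad \int e^{\phi(y,\cdot)}dM=2,\qquad \K(V|Y)\le\E\phi(Y,V).
\end{equation}
Talagrand's inequality states that $\W^2(\mu,M)\le2\KL(\mu\|M)$, and $\KL(\cdot\|M)$ is convex along $\W$-geodesics. The Poincar\'e inequality for $\pi_0$ and the bounds on $a$ give $\|f-\pi(f)\|\le C\|\nabla f\|$. Finally, the adjoints $\nabla_x^*F=\nabla U_0\cdot F-\mathrm{div}_xF$ and $\nabla_v^*F=v\cdot F-\mathrm{div}_vF$ satisfy Bochner's identity
\begin{equation}\label{eq:bochner}
\|\nabla_x^*F\|^2=\pi_0\Big(F^\top\nabla^2U_0F+\sum_{i,j}\partial_{x_i}F_j\,\partial_{x_j}F_i\Big),
\end{equation}
and the same identity holds in $v$ with $I_d$ in place of $\nabla^2U_0$.

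\subsection{Continuous-Time Analysis}\label{sec:continuous}

\subsubsection{Convergence in $L^2$}

We adapt the corrector method of \cite{DMS,FLL}. The factor $1/a$ is placed in the Poisson equation so that $a$ is never differentiated.

\begin{theorem}[$L^2$ convergence]\label{thm:L2}
Under Assumption~\ref{ass:main}, for every $\gamma>0$, $f\in L^2(\pi)$ and $t\ge0$,
\[
\|P_tf-\pi(f)\|_{L^2(\pi)}\le2e^{-\lambda t}\|f-\pi(f)\|_{L^2(\pi)},\qquad
\lambda:=\frac{e^{-2\omega_0}\gamma m}{3(4m+\gamma^2)}.
\]
For $\gamma=2\sqrt m$ the rate is $e^{-2\omega_0}\sqrt m/12$.
\end{theorem}

\begin{proof}
By density, it suffices to treat $f=P_tf_0-\pi(f_0)$ with $f_0\in C_c^\infty$. The derivatives of the drift grow at most linearly. By Gr\"onwall's inequality, those of $f$ grow at most exponentially in $|z|$, which justifies the integrations by parts below.

Let $\langle f,g\rangle_a=\pi_0(fg/a)$, a multiple of the inner product of $L^2(\pi)$. Put $u=\int f\,dM$ and $g=f-u$. The Gaussian Poincar\'e inequality gives
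\[
\frac{d}{dt}\frac12\|f\|_a^2=-\gamma\|\nabla_vf\|_a^2\le-\gamma\|g\|_a^2.
\]
Since $\pi_0(u/a)=0$, there is $\phi(x)$ with $\nabla_x^*\nabla\phi=u/a$. By \eqref{eq:bochner}, $m\|\nabla\phi\|^2+\|\nabla^2\phi\|^2\le e^{\omega_0}\|u\|_a^2$. Hence
\[
\mathcal C:=\langle f,v\cdot\nabla\phi\rangle_a=\langle g,v\cdot\nabla\phi\rangle_a
\quad\text{satisfies}\quad|\mathcal C|\le e^{\omega_0}m^{-1/2}\|g\|_a\|u\|_a.
\]
We have $T(v\cdot\nabla\phi)=q-u/a$, where $q=v^\top\nabla^2\phi\,v-\Delta\phi$ is centered in $v$ and $\|q\|=\sqrt2\|\nabla^2\phi\|$. Moreover $\partial_tu/a=-\nabla_x^*\int vg\,dM$, so $\|\nabla\partial_t\phi\|\le\|g\|$. Therefore
\begin{align*}
\mathcal C'&=\|u\|_a^2-\pi_0(gq)-\gamma\mathcal C+\langle g,v\cdot\nabla\partial_t\phi\rangle_a\\
&\ge\|u\|_a^2-e^{\omega_0}\Big(\sqrt2+\frac{\gamma}{\sqrt m}\Big)\|g\|_a\|u\|_a-e^{\omega_0}\|g\|_a^2
\ge\frac12\|u\|_a^2-e^{2\omega_0}\Big(3+\frac{\gamma^2}m\Big)\|g\|_a^2.
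\end{align*}
It follows that $\mathcal H=\frac12\|f\|_a^2-3\lambda\mathcal C$ lies between $\frac38\|f\|_a^2$ and $\frac58\|f\|_a^2$, and that $\mathcal H'\le-\frac32\lambda\|f\|_a^2\le-2\lambda\mathcal H$. Integrating proves the claim.
\end{proof}

\subsubsection{Non-asymptotic Wasserstein bound}

From a cold start, the prefactor in an $L^2$ bound is exponential in $d$. To avoid this we use a time-averaged form of Lu's corrector inequality \cite{Lu}. A single transport map serves the whole time window, so the speed may be any adapted process. The lemma will thus apply to the algorithm as well.

\begin{lemma}[Entropy of the occupation measure]\label{lem:occupation}
Let $t_*\in[3,4]$ and $\chi(t)=t^2(t_*-t)^2$. Suppose that
\[
dX_t=\alpha_tV_t\,dt,\qquad dV_t=\big(-\gamma V_t-\alpha_t\nabla U_0(X_t)+e_t\big)dt+\sqrt{2\gamma}\,dB_t,
\]
where $\alpha_t\in[a_-,a_+]$ and $e_t$ are adapted and $\E|Z_0|^2+\E\int_0^{t_*}|e_t|^2dt<\infty$. Let $\bar\rho$ be the probability measure $\bar\rho(f)=\mathcal Z^{-1}\int_0^{t_*}\chi(t)\E[\alpha_tf(Z_t)]dt$. If $\KL(\bar\rho\|\pi_0)$ is finite, then
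\[
\KL(\bar\rho\|\pi_0)\le3\K(\bar\rho)+CD,\qquad D:=\int_0^{t_*}\big(\K(V_t|X_t)+\E|e_t|^2\big)dt.
\]
\end{lemma}

\begin{proof}
By the theorems of Brenier and McCann \cite[Chapters 2 and 4]{Topics}, there is a convex $\varphi$ such that $\nabla\varphi$ maps the position marginal $\bar\rho^X$ to $\pi_0^X$. Its Alexandrov Hessian $G$ satisfies $\bar\rho^X=\pi_0^X(\nabla\varphi)\det G$ at $\bar\rho^X$-almost every point. With $\xi=x-\nabla\varphi$, strong convexity gives
\begin{equation}\label{eq:MA}
\log\frac{\bar\rho^X}{\pi_0^X}=U_0-U_0(\nabla\varphi)+\log\det G\le\nabla U_0\cdot\xi-\frac m2|\xi|^2+\log\det G.
\end{equation}
The equality shows that $\log\det G$ is integrable. We claim that
\begin{equation}\label{eq:ito}
\mathcal Z\,\bar\rho\big(v^\top Gv-\nabla U_0\cdot\nabla\varphi\big)\le\int_0^{t_*}\E\big[\big((\gamma\chi-\chi')V_t-\chi e_t\big)\cdot\nabla\varphi(X_t)\big]dt.
\end{equation}
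If $\varphi$ is smooth with bounded Hessian, equality holds by It\^o's formula for $\chi(t)V_t\cdot\nabla\varphi(X_t)$. In general, take the infimal convolution of $\varphi$ with $n|\cdot|$ and mollify it. Remove the mollification and then let $n\to\infty$. At both stages the gradients converge in $L^2(\bar\rho^X)$ by domination, and the nonnegative Hessians converge almost everywhere. Fatou's lemma and $(\chi')^2\le C\chi$ give \eqref{eq:ito}.

Subtract from \eqref{eq:ito} the corresponding equality for $|x|^2/2$. Talagrand's inequality gives $\E|\E[V_t|X_t]|^2\le2\K(V_t|X_t)$, so
\[
\bar\rho\big(v^\top(G-I_d)v+\nabla U_0\cdot\xi\big)\le CD^{1/2}\bar\rho(|\xi|^2)^{1/2}.
\]
Next, \eqref{eq:DV} with $\phi=\frac12\log\det G-\frac12v^\top(G-I_d)v$ gives
\[
\bar\rho(\log\det G)\le\bar\rho\big(v^\top(G-I_d)v\big)+2\K(\bar\rho).
\]
Insert both bounds in \eqref{eq:MA} and use Young's inequality. This yields $\KL(\bar\rho^X\|\pi_0^X)\le2\K(\bar\rho)+CD$. Adding $\K(\bar\rho)$ to both sides finishes the proof.
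\end{proof}

For moment bounds we use $\mathcal G=U_0+\frac12|v|^2+\eta_0\,x\cdot v$, a variant of the Lyapunov function in \cite{FNZ}. Let $\mathsf b$ be the drift of \eqref{eq:uald}. For a sufficiently small constant $\eta_0>0$, we have $c|z|^2\le\mathcal G\le C|z|^2$ and
\begin{equation}\label{eq:lyap}
\mathsf b\cdot\nabla\mathcal G=-\gamma|v|^2+\eta_0\big(a|v|^2-\gamma x\cdot v-a\,x\cdot\nabla U_0\big)\le-c\,\mathcal G.
\end{equation}

\begin{theorem}[Convergence from a cold start]\label{thm:cont}
Let Assumption~\ref{ass:main} hold and let $\gamma>0$. Suppose that $D_0\ge d$, $\KL(\rho_0\|\pi)\le D_0$ and $\rho_0(|z|^4)\le D_0^2$. Then
\[
\W(\rho_0P_t,\pi)\le CD_0e^{-ct},\qquad t\ge0,
\]
where $C$ and $c$ depend only on $(\gamma,m,L,\omega_0)$.
\end{theorem}

\begin{proof}
\textbf{Entropy decay at a random time.} Write $H(\rho)=\KL(\rho\|\pi)$. The entropy dissipation identity and the Gaussian log-Sobolev inequality give
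\[
2\gamma\int_0^3\K(\rho P_t)\,dt\le H(\rho)-H(\rho P_3).
\]
This follows by differentiation when $d\rho/d\pi$ is positive, smooth and constant outside a compact set. It extends to finite entropy by lower semicontinuity.

Take $t_*=3$ and $\bar P=\int\chi P_t\,dt/\int\chi\,dt$. In Lemma~\ref{lem:occupation} we then have $\bar\rho\propto a\cdot\rho\bar P$. Since $a$ depends only on $x$, convexity gives $\K(\bar\rho)\le C\int_0^3\K(\rho P_t)dt$. The formula $\mathrm{Ent}_\nu(h)=\inf_{s>0}\nu(h\log(h/s)-h+s)$ has a nonnegative integrand, so $H(\rho\bar P)\le C\,\KL(\bar\rho\|\pi_0)$. Thus
\[
H(\rho\bar P)\le C\big(H(\rho)-H(\rho P_3)\big).
\]
Apply this to $\rho P_{3i}$ for $0\le i<N:=\lceil4C\rceil$ and average. By data processing, $H(\rho P_{3N}\bar P)\le H(\rho)/4$. Iterating $\lfloor t/(6N+6)\rfloor$ times, we find a random time $\tau\le t/2$ such that $\sigma=\E[\rho_0P_\tau]$ satisfies $\mathrm{TV}(\sigma,\pi)\le C\sqrt{D_0}e^{-ct}$.

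\textbf{Passing to a fixed time.} By \eqref{eq:lyap}, $\mathcal A\mathcal G^2\le-c\mathcal G^2+Cd^2$, so the fourth moments stay below $CD_0^2$. We may therefore assume $t\ge2$. For $\delta\in(0,1]$, choose $I=[s,s+\delta]$ with $s\le t/2$ and $\PP(\tau\in I)\ge\delta/t$. Then $\sigma'=\E[\rho_0P_\tau\mid\tau\in I]\le(t/\delta)\sigma$. Hence $\sigma'$ is dominated by $(t/\delta)\pi$ after removing a mass of at most $(t/\delta)\mathrm{TV}(\sigma,\pi)$. Theorem~\ref{thm:L2} and duality give
\[
\mathrm{TV}(\sigma'P_{t-s},\pi)\le C(t/\delta)\sqrt{D_0}\,e^{-ct}.
\]
The measure $\sigma'P_{t-s}$ is a mixture of the laws at times in $[t,t+\delta]$, so it is within $C\sqrt{D_0\delta}$ of $\rho_0P_t$ in $\W$. A maximal coupling and the fourth moment bound now give
\[
\W(\rho_0P_t,\pi)\le C\sqrt{D_0}\,\big(\sqrt\delta+\mathrm{TV}(\sigma'P_{t-s},\pi)^{1/4}\big).
\]
Choosing $\delta=e^{-ct/2}$ proves the claim.
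\end{proof}

\subsection{Discrete-Time Analysis}\label{sec:discrete}

\subsubsection{Notation and standing constants}

Put $\ell=\log(1/\eta)$. Our standing condition concerns the stepsize alone:
\begin{equation}\label{eq:standing}
0<\eta\le e^{-1},\qquad \eta\sqrt d\,\ell\le c_*.
\end{equation}
The constant $c_*$ is chosen after all others. We write $\oo$ for any quantity bounded by $\eta^{-C}\exp(-c/(\eta\sqrt d))$, and call it \emph{negligible}. Since $\oo\le\eta^{c/c_*-C}$, the choice of $c_*$ makes it smaller than any power $\eta^{C}$ that we need. By Cauchy--Schwarz, an event of negligible probability contributes $\oo$ to the mean of any variable whose second moment is at most $\eta^{-C}$.

Let $\psi_0(r)=e^{-\gamma r}$, $\psi_1(r)=\int_0^r\psi_0$ and $\psi_2(r)=\int_0^r\psi_1$. For $0<r\le\eta$, $\alpha\in[a_-,a_+]$ and $p\in\R^d$, let $N_r^{\alpha,p}(z)$ be the Gaussian law of
\begin{equation}\label{eq:step}
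X_r=x+\alpha(\psi_1v-\alpha\psi_2p+\zeta'),\qquad V_r=\psi_0v-\alpha\psi_1p+\zeta,
\end{equation}
where $\psi_i=\psi_i(r)$ and
\[
\zeta=\sqrt{2\gamma}\int_0^r\psi_0(r-s)\,dB_s,\qquad\zeta'=\sqrt{2\gamma}\int_0^r\psi_1(r-s)\,dB_s.
\]
Put $Q_r(z)=N_r^{a(x),\nabla U_0(x)}(z)$. The UALMC kernel is $Q=Q_\eta$. We write $\E_z$ for the expectation over one step of \eqref{eq:scheme} started at $z$, and set
\[
\beta(z):=1+|v\cdot\nabla a(x)|.
\]
Note that $\pi_0(e^{c\beta^2})\le2$ and $\pi_0(e^{c|z|^2})\le e^{Cd}$. Finally, $P_r^\alpha$ is the semigroup of \eqref{eq:uald} with $a$ replaced by the constant $\alpha$. It preserves $\pi_0$.

\subsubsection{Non-asymptotic error bounds}

\begin{theorem}[Error of UALMC for arbitrary mismatch]\label{thm:disc}
Let Assumption~\ref{ass:main} hold and let $\gamma>0$. There are constants $C$ and $c_*$, with $C$ and $1/c_*$ bounded by a universal power of \eqref{eq:P}, for which the following holds. Suppose that $\eta$ satisfies \eqref{eq:standing} and that $\mathcal D_0:=(\E|z_0|^2)^{1/2}$ is finite. Then the iterates of \eqref{eq:scheme} satisfy
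\[
\W\big(\Law(x_k,v_k),\pi\big)\le C\sqrt d\,\eta\qquad\text{for all}\quad k\ge\frac C\eta\log\frac{1+\mathcal D_0}{\eta}.
\]
\end{theorem}

\begin{remark}[Sharpness of the bias]
Take $U=U_0=|x|^2/2$. In each coordinate, the transition matrix of \eqref{eq:scheme} differs from that of the diffusion by $\frac12\eta^2\mathrm{diag}(0,1)+\mathcal O(\eta^3)$, and the noise covariances agree up to $\mathcal O(\eta^3)$. Solving the Lyapunov equation gives the stationary covariance $(1+\frac\eta{2\gamma})I_2+\mathcal O(\eta^2)$. The order $\sqrt d\,\eta$ therefore cannot be improved.
\end{remark}

The proof is organized as follows. Steps 0 and 1 collect one-step estimates. Step 2 shows that $Q$ damps gradients in $L^2(\pi_0)$, which controls the error from a warm start. Step 3 shows that the chain becomes warm by itself. Step 4 combines the two.

\subsubsection{Proof of Theorem~\ref{thm:disc}}

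\textbf{Step 0: moments and Gaussian comparisons.}

\begin{lemma}[Exponential moments]\label{lem:moments}
For all $k\ge0$, $\E[e^{c|z_k|^2}\mid z_0]\le\exp(Cd+Ce^{-ck\eta}|z_0|^2)$.
\end{lemma}

\begin{proof}
One step from $z$ equals $\bar z+\Delta$. Here $\bar z=z+\eta\mathsf b(z)+\mathcal O(\eta^2|z|)$, and $\Delta$ is a centered Gaussian vector with covariance at most $C\eta I$. Since $\nabla\mathcal G$ is Lipschitz, \eqref{eq:lyap} gives
\[
\mathcal G(\bar z+\Delta)\le(1-c\eta)\mathcal G(z)+\nabla\mathcal G(\bar z)\cdot\Delta+C|\Delta|^2.
\]
By Cauchy--Schwarz, $\log Qe^{s\mathcal G}\le s(1-c\eta+Cs\eta)\mathcal G+Cs\eta d$ for $0<s\le1$. For $s$ below a small constant, the term $Cs\eta$ is absorbed. Iterating along the exponents $s(1-c\eta)^j$ proves the lemma.
\end{proof}

Let $N=N_r^{\alpha,p}(z)$ and $\tilde N=N_{\tilde r}^{\tilde\alpha,\tilde p}(\tilde z)$ with $r/2\le\tilde r\le2r$. Let $(\Delta_x,\Delta_v)$ be the difference of their means. Every probability measure $\mu$ satisfies
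\begin{equation}\label{eq:gauss}
\KL(\mu\|\tilde N)\le C\Big(\KL(\mu\|N)+\frac{|\Delta_x|^2}{r^3}+\frac{|\Delta_v|^2}r+d|\alpha-\tilde\alpha|^2+d\Big|1-\frac{\tilde r}r\Big|^2\Big).
\end{equation}
Indeed, \eqref{eq:DV} bounds the left side by $(1+1/s)\KL(\mu\|N)$ plus the R\'enyi divergence of order $1+s$ of $N$ from $\tilde N$. Rescale positions by $r^{-3/2}$ and velocities by $r^{-1/2}$. The two per-coordinate covariances then lie between $cI_2$ and $CI_2$, and differ by at most $C(|\alpha-\tilde\alpha|+|1-\tilde r/r|)$. The formula for the R\'enyi divergence of Gaussians, with $s$ a small constant, gives \eqref{eq:gauss}.

Since $a$ and $\nabla U_0$ are Lipschitz and $d\le\eta^{-2}$, a special case is
\begin{equation}\label{eq:harnack}
\KL(\mu\|Q(\tilde z))\le C\,\KL(\mu\|Q(z))+C(1+\eta^2|z|^2)\Big(\frac{|x-\tilde x|^2}{\eta^3}+\frac{|v-\tilde v|^2}\eta\Big).
\end{equation}

\textbf{Step 1: approximate invariance.}
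Consider the path \eqref{eq:step} with $p=\nabla U_0(x)$, and define
\[
R=\exp\Big(\int_0^ru_t\cdot dB_t-\frac12\int_0^r|u_t|^2dt\Big),\qquad u_t=\frac{\alpha(\nabla U_0(x)-\nabla U_0(X_t))}{\sqrt{2\gamma}}.
\]
Both this path and the diffusion with constant speed $\alpha$ satisfy
\begin{equation}\label{eq:sup}
\sup_{t\le r}|Z_t|\le2|z|+C\sup_{t\le r}|B_t|,
\end{equation}
and $\E\exp(s\sup_{t\le\eta}|B_t|^2)\le e^{Cs\eta d}$ for $0\le s\le c/\eta$. In particular $\int_0^r|u_t|^2dt\le C\eta^3(|z|^2+\sup_t|B_t|^2)$, so Novikov's condition holds. By Girsanov's theorem, weighting by $R$ turns the path into the diffusion with constant speed $\alpha$.

When $\alpha=a(x)$, we also put $w=R\exp(-2|\nabla a(x)\cdot\zeta'|)$. By Cauchy--Schwarz, $(\E R^s)^2\le\E\exp((2s^2-s)\int_0^r|u_t|^2dt)$. The Gaussian variable $\nabla a(x)\cdot\zeta'$ has variance at most $C\eta^3$. Hence
\begin{equation}\label{eq:wmom}
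\max\{\log\E R^s,\ \log\E w^s\}\le C(1+s^2)\,\eta\,(1+\eta^2|z|^2),\qquad|s|\le1/\eta.
\end{equation}

Each $P_r^\alpha$ preserves $\pi_0$, but this fails once $\alpha$ is chosen as a function of the starting point. The next lemma shows that the loss is governed by $\beta$, which is of order one, rather than by $|v|$.

\begin{lemma}[Change of variables in the speed]\label{lem:weight}
Let $\mathcal E=\{\sup_{t\le r}|Z_t|<c_0/\eta\}$, where $c_0$ is a sufficiently small constant. For $0<r\le\eta$ and measurable $\phi\ge0$,
\[
\int e^{-4\eta\beta(z)}\,\E_z\big[\mathbf 1_{\mathcal E}\,w\,\phi(Z_r)\big]\,\pi_0(dz)\le\pi_0(\phi).
\]
\end{lemma}

\begin{proof}
It suffices to consider continuous $\phi$. For a path on $[0,r]$, put
\[
S=\int_0^rV_t\,dt,\qquad J=1+\nabla a(X_0)\cdot S-\eta.
\]
Let $\alpha$ range over $I=[a_-/2,2a_+]$. The stationary diffusion with constant speed $\alpha$ is invariant under time reversal combined with $v\mapsto-v$. Run these diffusions from one initial point of law $\pi_0$ with one Brownian motion, and reverse them. This gives stationary paths $Z^\alpha$, $\alpha\in I$, with a common \emph{terminal} point $Z_r\sim\pi_0$.

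The noise is additive, so we may differentiate in $\alpha$ pathwise. Gr\"onwall's inequality gives
\[
\sup_t|\partial_\alpha Z_t^\alpha|\le C\eta\sup_t|Z_t^\alpha|.
\]
Suppose that $Z^\alpha\in\mathcal E$ for some $\alpha$. Then $\sup_t|Z^\alpha_t|\le2c_0/\eta$ for all $\alpha\in I$. Since $X_0^\alpha=X_r-\alpha S^\alpha$, the function $\Theta(\alpha)=\alpha-a(X_0^\alpha)$ satisfies
\[
\Theta'(\alpha)=1+\nabla a(X_0^\alpha)\cdot(S^\alpha+\alpha\,\partial_\alpha S^\alpha)\ge J(Z^\alpha)\ge\tfrac12\qquad\text{on }I,
\]
provided that $c_0$ is small. Thus, with $k_\delta=(2\delta)^{-1}\mathbf 1_{[-\delta,\delta]}$, we always have
\[
\int_Ik_\delta(\Theta(\alpha))\,(\mathbf 1_{\mathcal E}J)(Z^\alpha)\,d\alpha\le1.
\]
Multiply by $\phi(Z_r)$ and take expectations. Conditioning each path on its initial point gives
\[
\iint k_\delta(\alpha-a(x))\,\E_z^\alpha\big[\mathbf 1_{\mathcal E}J\phi(Z_r)\big]\,d\alpha\,\pi_0(dz)\le\pi_0(\phi),
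\]
where $\E_z^\alpha$ refers to the diffusion with speed $\alpha$ started at $z$. The set $\mathcal E$ is open, so the inner expectation is lower semicontinuous in $\alpha$. Letting $\delta\to0$, Fatou's lemma and Girsanov's theorem yield
\[
\int\E_z[\mathbf 1_{\mathcal E}RJ\phi(Z_r)]\,\pi_0(dz)\le\pi_0(\phi).
\]
On $\mathcal E$ we have $|\nabla a(x)\cdot S|\le\frac1{100}$. By \eqref{eq:step}, we also have $|\nabla a(x)\cdot S|\le\eta\beta+|\nabla a(x)\cdot\zeta'|$. Since $1-s\ge e^{-2s}$ on $[0,\frac12]$, it follows that $RJ\ge e^{-4\eta\beta}w$ on $\mathcal E$.
\end{proof}

\textbf{Step 2: decay of gradients and the local error.}
Write $Tu=\nabla_v^*\nabla_xu-\nabla_x^*\nabla_vu$ and $(v\cdot\nabla a)u=\nabla_v^*(u\nabla a)+\nabla a\cdot\nabla_vu$. Then \eqref{eq:bochner} gives the dimension-free bounds
\begin{equation}\label{eq:transport}
\|Tu\|\le C\|\nabla u\|+2\|\nabla_v\nabla_xu\|,\qquad\|\beta u\|\le C\big(\|u\|+\|\nabla_vu\|\big).
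\end{equation}
They hold for smooth $u$ whose derivatives grow polynomially, and in particular for $u=Qf$ when $f$ grows polynomially.

Let $\mathcal B=\{|z|\le c_0/(4\eta)\}$. Its complement has negligible $\pi_0$-measure, and $\eta\beta\le\frac1{50}$ on $\mathcal B$. For a scalar or vector function $G$, put
\[
\Var_z(G)=Q|G|^2(z)-|QG(z)|^2,\qquad\mathcal V(G)=\int\Var_z(G)\,\pi_0(dz).
\]
The $v$-gradient of the log-density of $Q(z)$, evaluated at $Z_\eta$, is a centered Gaussian vector with covariance at most $C\eta^{-1}I_d$. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
|\nabla_vQG(z)|^2\le C\eta^{-1}\Var_z(G).
\end{equation}

\begin{lemma}[One step in $L^2$]\label{lem:L2step}
If $|G(z)|\le\eta^{-3}(1+|z|)$ and $r\le\eta$, then
\[
\pi_0(Q_r|G|^2)\le2\|G\|^2+\oo,\qquad(1-C\eta)\|QG\|^2+\tfrac14\mathcal V(G)\le\|G\|^2+\oo.
\]
\end{lemma}

\begin{proof}
Let $z\in\mathcal B$ and $\hat w=\max\{\mathbf 1_{\mathcal E}w,\frac34\}$. By \eqref{eq:sup}, and by \eqref{eq:wmom} with $s=-c/\eta$, we have $\hat w=\mathbf 1_{\mathcal E}w=w$ outside a negligible event. Using \eqref{eq:wmom} with $s=-1$ and $s=2$, we get $\E_z\hat w\ge1-C\eta$ and $\E_z(\hat w-1)^2\le C\eta$. Lemma~\ref{lem:weight} gives
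\[
\int_{\mathcal B}e^{-4\eta\beta}\,\E_z[\hat w|G(Z_r)|^2]\,d\pi_0\le\|G\|^2+\oo.
\]
Since $e^{-4\eta\beta}\ge0.9$ on $\mathcal B$, the first claim follows.

For $r=\eta$, expand $G(Z_\eta)$ around its mean:
\begin{align*}
\E_z[\hat w|G(Z_\eta)|^2]&\ge(1-C\eta)|QG|^2-C\sqrt\eta\,|QG|\Var_z(G)^{1/2}+\tfrac34\Var_z(G)\\
&\ge(1-C\eta)|QG|^2+\tfrac12\Var_z(G).
\end{align*}
Hence $\|QG\|^2+\frac25\mathcal V(G)\le\|G\|^2+C\eta\,\pi_0(\beta|QG|^2)+\oo$. By \eqref{eq:transport} and \eqref{eq:bessel}, the term containing $\beta$ is at most
\[
C\eta\|QG\|^2+C\sqrt\eta\,\|QG\|\mathcal V(G)^{1/2}\le C\eta\|QG\|^2+\tfrac1{10}\mathcal V(G).\qedhere
\]
\end{proof}

Let $\mathcal T$ be the class of smooth $f$ with $|f|\le1$ and $|\nabla f|\le\eta^{-2}(1+|z|)$. By \eqref{eq:harnack} and Pinsker's inequality, $Q\mathcal T\subset\mathcal T$. For $f\in\mathcal T$, put $u=Q_rf$, $A_x=Q_r\nabla_xf$ and $A_v=Q_r\nabla_vf$. Differentiating \eqref{eq:step} gives
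\begin{equation}\label{eq:grad}
\nabla_vu=\psi_0A_v+a\psi_1A_x,\qquad\nabla_xu=A_x+\mathsf r,
\end{equation}
where
\begin{equation}\label{eq:rem}
\begin{aligned}
\mathsf r&=-a\nabla^2U_0\,(\psi_1A_v+a\psi_2A_x)+\tau\,\nabla a,\\
\tau&=\psi_1(v\cdot A_x-\nabla U_0\cdot A_v)-2a\psi_2\nabla U_0\cdot A_x+\tau',\qquad\tau'=\E_z[\zeta'\cdot\nabla_xf(Z_r)].
\end{aligned}
\end{equation}

\begin{lemma}[Local weak error]\label{lem:local}
For $f\in\mathcal T$ and any constant $c_1\in(0,1]$,
\begin{align}
|\pi(Qf)-\pi(f)|&\le C\sqrt d\,\eta^2\|\nabla f\|+\oo,\label{eq:local}\\
\Var_\pi(Qf)+c\eta\|\nabla_vQf\|^2&\le\Var_\pi(f)+Cc_1\eta\|\nabla f\|^2+\oo.\label{eq:var}
\end{align}
Only $\oo$ and $c_*$ depend on $c_1$.
\end{lemma}

\begin{proof}
The backward Kolmogorov equation with frozen coefficients and \eqref{eq:grad} give $\partial_ru=\mathcal Au-a\,v\cdot\mathsf r$. Since $\pi(\mathcal Au)=0$, we obtain from \eqref{eq:rem}
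\begin{equation}\label{eq:Xi}
|\pi(Qf)-\pi(f)|\le C\eta\int_0^\eta\E\big[\Xi\,|\nabla f(Z_r)|\big]dr,\qquad\Xi:=\beta(z)\big(|z|+|\zeta'|/\eta\big),
\end{equation}
where $z\sim\pi_0$. We have $\E\Xi^2\le Cd$, so Lemma~\ref{lem:L2step} yields \eqref{eq:local}.

With $y=c_1/(\eta\sqrt d)$,
\[
\PP(\Xi>c_1/\eta)\le\PP(\beta>\sqrt y)+\PP\big(|z|+|\zeta'|/\eta>\sqrt{yd}\big)\le2e^{-cy}+e^{Cd-cyd}=\oo.
\]
Let $g=f-\pi(f)$, and apply \eqref{eq:Xi} to $g^2/4\in\mathcal T$. Truncate $\Xi$ at $c_1/\eta$, and use Lemma~\ref{lem:L2step} and the Poincar\'e inequality. This gives
\[
\pi(Qg^2)\le\Var_\pi(f)+Cc_1\eta\|\nabla f\|^2+\oo.
\]
The left side is at least $\Var_\pi(Qf)+c\,\mathcal V(f)$, and \eqref{eq:bessel} completes the proof.
\end{proof}

\begin{proposition}[Gradient decay]\label{prop:gradient}
For $f\in\mathcal T$ and $k\ge0$, $\|\nabla Q^kf\|\le Ce^{-ck\eta}\|\nabla f\|+\oo$.
\end{proposition}

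\begin{proof}
Take $r=\eta$ in \eqref{eq:grad}. Write $\mathcal V=\mathcal V(\nabla f)$ and
\[
\mathsf m(z)=|A_x|+|A_v|+\eta^{-1/2}\Var_z(\nabla f)^{1/2}.
\]

\textbf{The remainder.} A pointwise bound on $\tau$ would lose a factor $|z|$. We prove instead that
\begin{equation}\label{eq:rbound}
\|\mathsf r\|\le C\eta\|\mathsf m\|+\oo\le C\eta\big(\|A_x\|+\|A_v\|\big)+C\sqrt{\eta\mathcal V}+\oo.
\end{equation}
Since $\zeta'$ is centered, we may subtract any constant vector from $\nabla_xf$ in the definition of $\tau'$. Subtracting the value of $A_x$ at the point under consideration gives
\[
|\tau'|\le C\eta^{3/2}\sqrt d\,\Var_z(\nabla f)^{1/2}\le C\eta\,\mathsf m.
\]
For a unit vector $e$, let $s_e$ be the derivative of the log-density of $Q(z)$ in the direction $(0,e)$. The same centering gives $e\cdot\nabla_v\tau'=\E_z[s_e\,\zeta'\cdot(\nabla_xf(Z_\eta)-A_x)]$. Since $\E_z[s_e^2|\zeta'|^2]\le C\eta^2d$, we get $|\nabla_v\tau'|\le C\mathsf m$. Also $|\nabla_vA_x|+|\nabla_vA_v|\le C\mathsf m$ by \eqref{eq:bessel}.

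On $\mathcal B$ we have $\eta|z|\le1$. There \eqref{eq:grad}--\eqref{eq:rem} give $|\tau|+|\nabla_v\tau|\le C\mathsf m$, and then $|\nabla u|+|\nabla_v\nabla_xu|\le C\mathsf m$. Outside $\mathcal B$ these quantities are at most $\eta^{-C}(1+|z|)^2$, so they contribute $\oo$. By \eqref{eq:transport},
\[
\|Tu\|\le C\|\mathsf m\|+\oo.
\]
On $\mathcal B$, formulas \eqref{eq:grad}--\eqref{eq:rem} also show that
\begin{align*}
Tu&=v\cdot A_x-\nabla U_0\cdot A_v+(v\cdot\nabla a)\tau+\mathcal O(\mathsf m),\\
\tau&=\psi_1(v\cdot A_x-\nabla U_0\cdot A_v)+\mathcal O(\eta\,\mathsf m).
\end{align*}
Hence $(1+\psi_1v\cdot\nabla a)\tau=\psi_1Tu+\mathcal O(\eta\,\mathsf m)$, and the factor on the left is at least $\frac12$. Thus $\|\tau\|\le C\eta\|\mathsf m\|+\oo$, which proves \eqref{eq:rbound}.

\textbf{The twisted norm.} Following \cite{Villani}, for $b\ge1$ define
\[
\mathcal M(p,q)=|p-bq|^2+b^2|q|^2\ge\tfrac13(|p|^2+|q|^2),\qquad\mathcal J(f)=\pi_0\big(\mathcal M(\nabla_xf,\nabla_vf)\big).
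\]
In this paragraph $C$ does not depend on $b$, and we assume $b^2\eta\le1$. Put $\mathcal J_A=\pi_0(\mathcal M(A_x,A_v))\le2\|A_x\|^2+3b^2\|A_v\|^2$. Lemma~\ref{lem:L2step} with $G=(\nabla_xf-b\nabla_vf,\,b\nabla_vf)$ gives
\[
(1-C\eta)\mathcal J_A+\tfrac1{12}\mathcal V\le\mathcal J(f)+\oo.
\]
Put $\mathsf s=a\psi_1A_x+(\psi_0-1)A_v$. By \eqref{eq:grad},
\[
\mathcal J(u)=\mathcal J_A+\pi_0\big(2(A_x-bA_v)\cdot\mathsf r+(4b^2A_v-2bA_x)\cdot\mathsf s+\mathcal M(\mathsf r,\mathsf s)\big).
\]
The term linear in $\mathsf s$ contains $-2ba\psi_1|A_x|^2\le-a_-b\eta|A_x|^2$. We bound all other terms by \eqref{eq:rbound} and Young's inequality, spending at most $\mathcal V/24$. The result is
\[
\mathcal J(u)\le\mathcal J(f)-(a_-b-C)\eta\|A_x\|^2+Cb^4\eta\|A_v\|^2-\tfrac1{24}\mathcal V+\oo.
\]
Fix $b$ so that $a_-b-C\ge1$.

\textbf{Conclusion.} Let $\mathcal H=\mathcal J+b'\Var_\pi$. By the Poincar\'e inequality, $c\|\nabla f\|^2\le\mathcal H(f)\le C\|\nabla f\|^2$ once the constant $b'$ is fixed. By \eqref{eq:grad}, $\|\nabla_vu\|^2\ge\frac14\|A_v\|^2-C\eta^2\|A_x\|^2$. For large enough $b'$, \eqref{eq:var} therefore gives
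\[
\mathcal H(u)+\tfrac\eta2\big(\|A_x\|^2+\|A_v\|^2\big)+\tfrac1{24}\mathcal V\le(1+Cc_1\eta)\mathcal H(f)+\oo.
\]
By \eqref{eq:grad} and \eqref{eq:rbound}, the left side is at least $(1+c\eta)\mathcal H(u)-\oo$. Choosing $c_1$ small, we get $\mathcal H(Qf)\le(1-c\eta)\mathcal H(f)+\oo$. Iterating proves the proposition.
\end{proof}

\textbf{Step 3: the chain generates a warm start.}
In this step we assume that
\begin{equation}\label{eq:tame}
\sup_{k\ge0}\E e^{c|z_k|^2}\le e^{Cd}.
\end{equation}
We need a tail bound for the density of $z_k$, which is more than a bound on its entropy. We therefore estimate the entropy after conditioning on an arbitrary event of probability at least $\eta^4$. Conditioning acts as a control on the dynamics, in the spirit of \cite{LL}.

Fix a probability measure $\PP^*\le\eta^{-4}\PP$ on the paths of \eqref{eq:scheme}, with their natural filtration $(\mathcal F_t)$. \emph{Until the end of Lemma~\ref{lem:window}, laws and entropies of the process are taken under $\PP^*$.} The symbols $Q$ and $\E_z$ keep their meaning. Put
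\[
H_k=\KL(\Law(z_k)\|\pi_0),\qquad F_k=\sup_{0\le\theta\le2a_+\eta}\K(v_k\mid x_k+\theta v_k),
\]
and $\kappa_k=\E^*\KL(\Law(z_{k+1}|\mathcal F_{k\eta})\|Q(z_k))$. We record three facts.
\begin{itemize}
\item[(a)] We have $\KL(\PP^*\|\PP)\le4\ell$. By the chain rule, $\sum_k\kappa_k\le4\ell$. Likewise, for $s\le t$, the mean relative entropy between the conditional laws of $Z_t$ given $\mathcal F_s$ under $\PP^*$ and $\PP$ is at most $4\ell$. By the finite-entropy Girsanov theorem \cite{Follmer,Leonard}, $B$ is under $\PP^*$ a Brownian motion plus an adapted drift $u^*$ with $\E^*\int|u^*_t|^2dt\le8\ell$.
\item[(b)] By \eqref{eq:tame} and \eqref{eq:sup}, $\E^*\exp(c\sup|Z_t|^2)\le\eta^{-4}e^{Cd}$, where the supremum is over any one step. Hence $\eta^2\E^*\sup|Z_t|^2\le1$ and $\PP^*(|z_k|>1/\eta)\le\oo$.
\item[(c)] For $0<r\le\eta$, the Lebesgue density of $Z_{k\eta+r}$ is at most $\eta^{-4}(Cr^{-2})^d$. Its log-density with respect to $\pi_0$ is thus at most $Cd\log(1/r)+C|z|^2$, and its relative entropy is at most $Cd\log(1/r)$.
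\end{itemize}

The next lemma shows that one step dissipates the velocity entropy in every direction that the particle sweeps during a step. The quantities $\K(v\mid x+\theta v)$ also appear in the constant-speed analysis of \cite{BR}.

\begin{lemma}[One-step entropy dissipation]\label{lem:diss}
For $k\ge1$,
\[
H_{k+1}\le H_k-c\eta F_k+C\eta\sqrt{1+H_k}+C\kappa_k.
\]
\end{lemma}

\begin{proof}
Fix $\theta\in[0,2a_+\eta]$. Write $z=z_k$, $y=x+\theta v$ and $F=\K(v|y)$, which is finite by (b) and (c).

\textbf{Moving the starting point.} Given $y$, let $v^\circ$ be the image of $v$ under the optimal map to $M$. By Talagrand's inequality, $\E^*|v-v^\circ|^2\le2F$. For $s\in(0,\eta]$, put
\[
\tilde v=v+s(v^\circ-v),\qquad\tilde x=y-\theta\tilde v,\qquad\tilde H=\KL(\Law(\tilde z)\|\pi_0).
\]
The shear $(x,v)\mapsto(y,v)$ preserves volume, and the law of $y$ is unchanged. Geodesic convexity, the smoothness of $U_0$ and (b) give
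\begin{align}
\tilde H-H_k&=\K(\tilde v|y)-F+\E^*[U_0(\tilde x)-U_0(x)]\nonumber\\
&\le-sF+Cs\sqrt F+C\eta^2s^2F\le-\tfrac s2F+Cs.\label{eq:move}
\end{align}
Let $\mu=\Law(z_{k+1}|\mathcal F_{k\eta})$. Apply \eqref{eq:harnack} and split according to whether $|z|\le1/\eta$. This gives
\begin{equation}\label{eq:cost}
\E^*\KL(\mu\|Q(\tilde z))\le C\kappa_k+Cs^2\eta^{-1}(F+1).
\end{equation}

\textbf{Applying the kernel.} By \eqref{eq:sup}, there is $\Lambda=c/\eta^2$ with $\int\E_z[R\mathbf 1_{\mathcal E^c}]d\pi_0\le e^{-2\Lambda}$. Let $h$ be the density of $z_{k+1}$ with respect to $\pi_0$, and put $\phi=\min\{\log h,\Lambda\}$. By \eqref{eq:standing}, $Cd\ell\le\Lambda/2$. Facts (b) and (c) then give $H_{k+1}\le\E^*\mu(\phi)+\oo$.

Define $\Phi(z)=\log\E_z[we^{\phi(Z_\eta)}]-4\eta\beta(z)$. Lemma~\ref{lem:weight} and $w\le R$ show that $\pi_0(e^\Phi)\le1+e^{-\Lambda}$. Apply \eqref{eq:DV} to $\phi/2$, and then Cauchy--Schwarz:
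\[
\mu(\phi)\le2\KL(\mu\|Q(\tilde z))+\Phi(\tilde z)+4\eta\beta(\tilde z)+\log\E_{\tilde z}[w^{-1}].
\]
By \eqref{eq:DV}, $\E^*\Phi(\tilde z)\le\tilde H+e^{-\Lambda}$ and $\E^*\beta(\tilde z)^2\le C(1+\tilde H)$. By \eqref{eq:wmom}, the last term has mean at most $C\eta$. Together with \eqref{eq:move} and \eqref{eq:cost}, this gives
\[
H_{k+1}\le H_k-\Big(\frac s2-\frac{Cs^2}\eta\Big)F+C\eta\sqrt{1+H_k}+C\kappa_k.
\]
Take $s=c\eta$ and then the supremum over $\theta$.
\end{proof}

Lemma~\ref{lem:occupation} involves the velocity entropy between grid times. To control it, we round the speed to a finite set, at a cost logarithmic in the size of that set.

\begin{lemma}[Velocity entropy within a step]\label{lem:inside}
For $k\ge1$,
\[
\int_{k\eta}^{(k+1)\eta}\K(V_t|X_t)\,dt\le C\eta(F_k+\ell).
\]
\end{lemma}

\begin{proof}
Write $t=k\eta+r$. By (c), the range $r\le\eta^4$ contributes at most $\eta$. For $r\in[\eta^4,\eta]$, let $\phi_r$ be the function in \eqref{eq:dual} for the pair $(X_t,V_t)$. Let $\mathcal N$ be an $\eta^3$-net of $[a_-,a_+]$ with $\log|\mathcal N|\le C\ell$.

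For $\alpha\in\mathcal N$, put $\theta(\alpha,r)=\alpha\psi_1(r)/\psi_0(r)$. Then $\theta\le2a_+\eta$ and $\partial_r\theta\ge a_-$. For $\theta=\theta(\alpha,r)$ define
\[
\Psi_{\alpha,\theta}(y,v)=\log\int e^{\phi_r/2}\,dN_r^{\alpha,\nabla U_0(y)}(y-\theta v,v)\ge0,
\]
and set $\Psi_{\alpha,\theta}=0$ for other values of $\theta$.

Fix $y$, draw $v\sim M$, and apply the kernel in this definition. Per coordinate, $\mathrm{Cov}(\zeta,\zeta')=\psi_1(1-\psi_0)$. The output position and velocity therefore have covariance
\[
(\alpha\psi_1-\theta)\psi_0+\alpha\psi_1(1-\psi_0)=0.
\]
They are thus independent, and the velocity has law $\mathcal N(-\alpha\psi_1\nabla U_0(y),I_d)$. By Cauchy--Schwarz and \eqref{eq:dual},
\[
\int e^{\Psi_{\alpha,\theta}(y,\cdot)}dM\le\sqrt2\,e^{C\eta^2|y|^2}.
\]
Summing over $\alpha$ and using \eqref{eq:DV} and (b), we get, for each $\theta$,
\begin{equation}\label{eq:max}
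\E^*\max_{\alpha\in\mathcal N}\Psi_{\alpha,\theta}(x_k+\theta v_k,v_k)\le F_k+C\ell.
\end{equation}

Now let $\alpha_*\in\mathcal N$ be nearest to $a(x_k)$. Put $\theta_*=\theta(\alpha_*,r)$ and $y=x_k+\theta_*v_k$. The means of $Q_r(z_k)$ and $N_r^{\alpha_*,\nabla U_0(y)}(z_k)$ differ by at most $C(r\eta^3+r^3)|z_k|$ in position and $C(r\eta^3+r^2)|z_k|$ in velocity. Since $r\ge\eta^4$, \eqref{eq:gauss}, (a) and (b) give
\[
\E^*\KL\big(\Law(Z_t|\mathcal F_{k\eta})\,\big\|\,N_r^{\alpha_*,\nabla U_0(y)}(z_k)\big)\le C\ell.
\]
By \eqref{eq:dual} and \eqref{eq:DV}, it follows that
\[
\tfrac12\K(V_t|X_t)\le C\ell+\E^*\Psi_{\alpha_*,\theta_*}(x_k+\theta_*v_k,v_k).
\]
Integrate in $r$. On each event $\{\alpha_*=\alpha\}$, change variables from $r$ to $\theta(\alpha,r)$. Summing over these events and applying \eqref{eq:max} proves the lemma.
\end{proof}

\begin{lemma}[Entropy contraction over a window]\label{lem:window}
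Let $n=\lceil1/\eta\rceil$. For every $j\ge1$, $H_{j+3n}\le(1-c)H_j+C\ell$.
\end{lemma}

\begin{proof}
Relabel time so that the window starts at $0$, and put $t_*=3n\eta$. For $0\le i\le3n$, Lemma~\ref{lem:diss} shows that $\bar H=\max_{i\le k\le3n}H_k$ satisfies $\bar H\le H_i+C\sqrt{1+\bar H}+C\ell$. Hence
\begin{equation}\label{eq:mono}
\max_{i\le k\le3n}H_k\le2H_i+C\ell.
\end{equation}
Summing Lemma~\ref{lem:diss} over the window and using Lemma~\ref{lem:inside}, we obtain
\begin{equation}\label{eq:Ksum}
\mathcal K:=\int_0^{t_*}\K(V_t|X_t)\,dt\le C\big(H_0-H_{3n}+C\sqrt{H_0}+C\ell\big).
\end{equation}

\textbf{The occupation measure.} We apply Lemma~\ref{lem:occupation} under $\PP^*$. On the $k$-th step,
\[
\alpha_t=a(x_k),\qquad e_t=\alpha_t(\nabla U_0(X_t)-\nabla U_0(x_k))+\sqrt{2\gamma}\,u_t^*.
\]
By (a) and (b), $\E^*\int_0^{t_*}|e_t|^2dt\le C\ell$. Since $\bar\rho\le C\int_0^{t_*}\Law(Z_t)dt$, fact (c) shows that $\bar\rho$ has finite entropy. If $\phi$ is the function in \eqref{eq:dual} for $\bar\rho$, the same domination and \eqref{eq:DV} give $\K(\bar\rho)\le\bar\rho(\phi)\le C(\mathcal K+1)$. Therefore
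\begin{equation}\label{eq:occ}
\KL(\bar\rho\|\pi_0)\le C(\mathcal K+\ell).
\end{equation}

\textbf{Returning to grid times.} For $n\le k<2n$, let $\phi_k=\log(1+d\Law(z_{k+1})/d\pi_0)$. Let $\mathcal N'$ be an $\eta^3$-net of $[a_-,a_+]\times[\eta/2,\eta]$ with $\log|\mathcal N'|\le C\ell$. Define
\[
\Psi=\log\sum_{n\le k<2n}\ \sum_{(\alpha,s)\in\mathcal N'}P_s^\alpha e^{\phi_k}\ge0.
\]
Every $P_s^\alpha$ preserves $\pi_0$, so $\log\pi_0(e^\Psi)\le C\ell$.

Let $t=k\eta+r$ with $r\le\eta/2$. Under $\PP$, the law of $z_{k+1}$ given $\mathcal F_t$ is $N_{\eta-r}^{a(x_k),\nabla U_0(x_k)}(Z_t)$. Let $(\alpha,s)\in\mathcal N'$ be nearest to $(a(x_k),\eta-r)$, and put $\tilde N=N_s^{\alpha,\nabla U_0(X_t)}(Z_t)$. The two means differ by at most $C\eta^3\sup|Z|$ in position and $C\eta^2\sup|Z|$ in velocity, the supremum being over the step. By \eqref{eq:gauss}, (a) and (b), the conditional law $\mu$ of $z_{k+1}$ under $\PP^*$ satisfies $\E^*\KL(\mu\|\tilde N)\le C\ell$.

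Let $R$ be the Girsanov weight attached to $\tilde N$. As in Lemma~\ref{lem:diss},
\[
\mu(\phi_k)\le2\KL(\mu\|\tilde N)+\log P_s^\alpha e^{\phi_k}(Z_t)+\log\E[R^{-1}].
\]
By \eqref{eq:wmom} and (b), $H_{k+1}\le\E^*\mu(\phi_k)\le\E^*\Psi(Z_t)+C\ell$. The times $t$ considered here have total length at least $\frac12$, and $\chi(t)\ge1$ at each of them. Integrating over them and using \eqref{eq:DV} and \eqref{eq:occ}, we get
\[
\min_{n\le k<2n}H_{k+1}\le C\bar\rho(\Psi)+C\ell\le C(\mathcal K+\ell).
\]
With \eqref{eq:mono} and \eqref{eq:Ksum}, this gives $H_{3n}\le C'(H_0-H_{3n})+C\sqrt{H_0}+C\ell$ for a constant $C'$. Rearranging and applying Young's inequality proves the claim.
\end{proof}

\begin{proposition}[Warm start]\label{prop:warm}
Assume \eqref{eq:tame}. There are a constant $C_1$ and an integer $n_1\le C\ell/\eta$, not otherwise depending on the initial law, such that the density $h$ of $z_{n_1}$ under $\PP$ with respect to $\pi_0$ satisfies
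\[
\PP\big(h(z_{n_1})>\eta^{-C_1}\big)\le\eta^4.
\]
\end{proposition}

\begin{proof}
By (c), $H_1\le Cd\ell$. Iterating Lemma~\ref{lem:window} $\lceil C\ell\rceil$ times gives $n_1$ such that $H_{n_1}\le C'\ell$, with one constant $C'$ for all $\PP^*\le\eta^{-4}\PP$. Take $C_1=C'+1$ and $\Gamma=\{h>\eta^{-C_1}\}$, so that $\pi_0(\Gamma)\le\eta^{C_1}$. If $\PP(z_{n_1}\in\Gamma)>\eta^4$, we may take $\PP^*=\PP(\cdot\mid z_{n_1}\in\Gamma)$. Then $H_{n_1}\ge\log(1/\pi_0(\Gamma))\ge C_1\ell$, which is a contradiction.
\end{proof}

\textbf{Step 4: completing the proof of Theorem~\ref{thm:disc}.}
Assume first that $z_0$ is deterministic with $|z_0|\le(1+\mathcal D_0)/\eta$. Let $n_2=\lceil C_2\ell/\eta\rceil$, where $C_2$ is a large constant. For $k$ as in the theorem, Lemma~\ref{lem:moments} shows that the chain restarted at time $k-n_1-n_2$ satisfies \eqref{eq:tame}. Proposition~\ref{prop:warm} thus applies to $z_{k-n_2}$. Write $\rho=\Law(z_k)$.

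Let $f$ be smooth with $\|f\|_\infty+\|\nabla f\|_\infty\le1$. By the Poincar\'e inequality and Proposition~\ref{prop:gradient},
\[
|\rho(f)-\pi(Q^{n_2}f)|\le2\eta^4+C\eta^{-C_1}\|\nabla Q^{n_2}f\|\le3\eta^4.
\]
By \eqref{eq:local} and Proposition~\ref{prop:gradient},
\[
|\pi(Q^{n_2}f)-\pi(f)|\le C\sqrt d\,\eta^2\sum_{j<n_2}\|\nabla Q^jf\|+\oo\le C\sqrt d\,\eta\,\|\nabla f\|+\oo.
\]
After scaling and mollification, every bounded Lipschitz $f$ therefore satisfies
\begin{equation}\label{eq:weak}
|\rho(f)-\pi(f)|\le\delta\|\nabla f\|_{L^2(\pi)}+4\eta^4\big(\|f\|_\infty+\|\nabla f\|_\infty\big),\qquad\delta:=C\sqrt d\,\eta.
\end{equation}

Without its last term, \eqref{eq:weak} would give $\W(\rho,\pi)\le2\delta$ by Peyre's inequality \cite{Peyre}. To allow for that term, we run the Hopf--Lax proof of the inequality \cite{Ledoux} with the truncated cost $\mathsf c(z,z')=\frac12\min\{|z-z'|^2,\eta^{-2}\}$. Put
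\[
f_t(z)=\inf_{z'}\Big\{f(z')+\frac{|z-z'|^2}{2t}\Big\}.
\]
By Kantorovich duality, the optimal $\mathsf c$-cost between $\rho$ and $\pi$ is at most $\sup_f\{\rho(f_1)-\pi(f)\}$, where $f$ ranges over $\eta^{-1}$-Lipschitz functions with $0\le f\le\frac12\eta^{-2}$. The functions $f_t$ obey the same bounds and satisfy $\partial_tf_t=-\frac12|\nabla f_t|^2$ almost everywhere.

The measures $\mu_t=(1-t)^2\pi+(1-(1-t)^2)\rho$ are absolutely continuous. By \eqref{eq:weak}, for almost every $t\in(0,1)$,
\[
\frac d{dt}\mu_t(f_t)\le2(1-t)\delta\|\nabla f_t\|_{L^2(\pi)}+8\eta^2-\tfrac12(1-t)^2\|\nabla f_t\|^2_{L^2(\pi)}\le2\delta^2+8\eta^2.
\]
The optimal $\mathsf c$-cost is thus at most $Cd\eta^2$. By \eqref{eq:tame}, pairs with $|z-z'|>1/\eta$ contribute $\oo$ to the quadratic cost of any coupling. Hence $\W^2(\rho,\pi)\le Cd\eta^2$.

For a random $z_0$, we condition on $z_0$ and use the convexity of $\W^2$. The event $|z_0|>(1+\mathcal D_0)/\eta$ has probability at most $\eta^2$. By Lemma~\ref{lem:moments} and Jensen's inequality, it contributes at most $C(d\eta^2+e^{-ck\eta}\mathcal D_0^2)\le Cd\eta^2$.

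Finally, every constant above comes from a fixed number of sums, products, quotients and roots of the quantities in \eqref{eq:P}. Gr\"onwall factors occur only over a single step, where they are at most $2$. Each of the finitely many requirements on $c_*$ has the form $c_*\le c$. This gives the stated polynomial dependence.\hfill$\qed$

\medskip
Choosing the stepsize now gives the iteration complexity.

\begin{corollary}[Iteration complexity]\label{cor:iteration}
Let Assumption~\ref{ass:main} hold, and let $\gamma>0$ and $\varepsilon\in(0,1]$. With $\eta=c\,d^{-1/2}\min\{\varepsilon,1/\log(2d)\}$, UALMC satisfies $\W(\Law(z_K),\pi)\le\varepsilon$ for
\[
K=\left\lceil C\sqrt d\,\Big(\frac1\varepsilon+\log d\Big)\log\frac{1+d+\mathcal D_0}{\varepsilon}\right\rceil=\widetilde{\mathcal O}\Big(\frac{\sqrt d}\varepsilon\Big).
\]
\end{corollary}

\begin{proof}
Put $y=\eta\sqrt d\le c$. Then $y\ell=y\log\sqrt d+y\log(1/y)\le c+\sqrt c$. For small $c$, both \eqref{eq:standing} and $C\sqrt d\,\eta\le\varepsilon$ hold, and Theorem~\ref{thm:disc} applies.
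\end{proof}

\begin{remark}[Comparison with earlier guarantees]
Corollary~\ref{cor:iteration} has the same order in $d$ and $\varepsilon$ as \cite[Corollary 25]{FNZ}. It drops the smallness of $\omega_0$ and $\omega_1$, the lower bound on $\gamma$, and the eighth-moment condition on the initial energy. In the small-mismatch regime, \cite[Theorem 16]{FNZ} also covers early iterates and stepsizes beyond \eqref{eq:standing}. Our stepsize restriction costs at most a factor $\log(2d)$ in $K$, and nothing when $\varepsilon\le1/\log(2d)$. For the overdamped anchored algorithm, \cite[Theorem 14]{GNZZ} gives $\widetilde{\mathcal O}(d/\varepsilon^2)$ and requires $\mathrm{Lip}(\sqrt a)=\mathcal O(d^{-1/2})$.
\end{remark}

\begin{remark}[Scope]
Our results concern the anchored algorithm, not the best query complexity over all samplers. For bounded $\omega_0$, one could also apply rejection sampling to the output of a fast sampler for $\pi_0$. We have not computed the exponent of \eqref{eq:P} in our constants.
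\end{remark}

\section{Conclusion}

We have shown that UALMC has bias $\mathcal O(\sqrt d\,\eta)$ and complexity $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ from a cold start, for every bounded Lipschitz mismatch and every friction. The guarantee thus extends to the non-differentiable targets for which the algorithm was designed. The algorithm itself is unchanged, and experiments with it are reported in \cite[Section 3]{FNZ}. Two questions remain open: the sharp dependence on $L/m$ and $\omega_1$, and a discrete-time theory for the unbounded speeds used with heavy-tailed targets.

\appendix
\section{Non-Smooth Sampling}\label{sec:nonsmooth}

Let $U=f+g$, where $f$ is $m_f$-strongly convex and $L_f$-smooth, and $g$ is $K_g$-Lipschitz. We first explain why smoothing cannot enforce the small-mismatch condition, and then apply Corollary~\ref{cor:iteration}.

\begin{lemma}[Kinks force a mismatch]\label{lem:kink}
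Let $U_0$ be differentiable, and let $e$ be a unit vector. If $g$ has one-sided derivatives $g'(x;\pm e)$ at some point $x$, then
\[
\omega_1\ge\tfrac12|g'(x;e)+g'(x;-e)|.
\]
In particular, $\omega_1\ge\lambda\sqrt d$ for $g=\lambda\|x\|_1$.
\end{lemma}

\begin{proof}
Both one-sided derivatives of $U-U_0$ are at most $\omega_1$ in absolute value. The differentiable part $f-U_0$ cancels in their sum. For the Lasso, take $x=0$ and $e=(1,\dots,1)/\sqrt d$.
\end{proof}

By \cite[Lemma 15(ii)]{FNZ}, and in the notation of that paper, the small-mismatch condition implies
\[
\omega_1\sqrt d\le\frac{\kappa}{\beta_0(1+\sqrt L)}\sqrt{\frac{c'}\gamma}.
\]
The constants there satisfy $\kappa\le\sqrt m$, $\beta_0\ge2$ and $c'\le\gamma$, so $\omega_1<1/(2\sqrt d)$. By Lemma~\ref{lem:kink}, the Lasso can meet the condition only if $\lambda<1/(2d)$. In particular, shrinking the smoothing parameter does not make $\omega_1$ small at a kink, contrary to the closing remark of \cite[Appendix A]{FNZ}.

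\begin{corollary}[Composite targets]
Fix $\gamma>0$ and $\varepsilon\in(0,1]$.
\begin{itemize}
\item[(i)] Let $g$ be convex, and let $U_0=f+g_0$ with $g_0(x)=\min_y\{g(y)+\frac12K_g^2|x-y|^2\}$. Then UALMC reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\sqrt d/\varepsilon)$ steps, with a constant polynomial in $L_f$, $1/m_f$ and $K_g$.
\item[(ii)] Let $g+\frac\varrho2|x|^2$ be convex for some $\varrho<m_f$, and let $U_0=f+g_0$ with $g_0(x)=\int g(x+\mu\xi)M(d\xi)$ and $\mu=1/(K_g\sqrt d)$. Then UALMC reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(1/\varepsilon)$ steps, with a constant polynomial in $d$, $L_f$, $1/(m_f-\varrho)$ and $K_g$.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases $g_0$ is $K_g$-Lipschitz, so $\omega_1\le2K_g$. In (i), $g_0$ is convex and $K_g^2$-smooth, and $0\le g-g_0\le\frac12$. In (ii), $\omega_0\le K_g\mu\sqrt d=1$, and we may take $m=m_f-\varrho$ and $L=L_f+K_g/\mu$. Both claims follow from Corollary~\ref{cor:iteration}.
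\end{proof}

Part (i) gives the $\sqrt d$ rate for any penalty with a dimension-free Lipschitz constant, such as $\lambda|x|$. Part (ii) covers the Lasso of any strength, as well as the SCAD and MCP penalties whenever their weak convexity constant is below $m_f$. For these separable penalties $K_g$ and $L$ grow with $d$, so the bound is polynomial in $d$ with an exponent larger than $1/2$.

\end{document}
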